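# How Much Noise Does a Dynamic Factor Model Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the limiting gain in least-squares fit from overspecifying the number of factors and the filter length of a dynamic factor model. We assume proportional panel dimensions, nondegenerate loadings of diverging strength, factors with nondegenerate but otherwise unrestricted dynamics, and errors that are independent copies of a linear process with four moments and positive spectrum. The gain equals that of a fit in which the surplus factors, if there are any, share all surplus lags as evenly as possible. A surplus factor with $n$ lags absorbs as much noise as the first principal component of a panel $n$ times as wide. In one parity case, which cannot occur with white or AR(1) errors, we prove only the upper bound. Outside that case we also obtain the exact estimation loss and residual spectral norm. The results give the minimal penalty for consistent selection of the structure.

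## 1 Introduction

A dynamic factor model with structure $(q,m)$ explains a $T\times N$ panel by $q$ factors, each entering with lags $0,\dots,m-1$. Ha (2026) shows that a model with true structure $(q_0,m_0)$ is reproduced exactly by every structure with $q\ge q_0$ and $qm\ge q_0m_0$. These admissible structures all contain the signal, so their least-squares fits differ only in the noise they absorb. This paper asks how much noise that is.

For static models, each surplus factor removes one squared singular value from the edge of the noise spectrum. The dynamic fit is not an eigenvalue problem. Moreover, the true model can be embedded in a larger structure in many ways, and least squares searches over all of them.

The answer is simplest for i.i.d. errors with variance $\sigma^2$. Let $p=q-q_0\ge1$ and $s=qm-q_0m_0$. Split $s$ into nonnegative integers $n_1,\dots,n_p$ that differ by at most one. Under the assumptions of Section 2, moving from $(q_0,m_0)$ to $(q,m)$ lowers the residual sum of squares by
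$$
\sigma^2\sum_{j=1}^p\left(\sqrt T+\sqrt{n_jN}\right)^2+o_p(T).
$$
The lengths $n_j$ can exceed $m$. For example, let $N=T$ and fit $(4,4)$ when the truth is $(3,3)$. Counting parameters suggests a gain of $8\sigma^2T$. Giving each true factor a fourth lag and adding one spurious factor of length four gains $12\sigma^2T$. The actual gain is $(1+\sqrt7)^2\sigma^2T\approx13.3\,\sigma^2T$, which is that of one spurious factor of length seven.

### 1.1 Related literature and contributions

Peña and Yohai (2016) introduced the least-squares fit with one dynamic factor, and Smucler (2019) proved its consistency. Ha (2026) treats general $(q,m)$ and bounds the overfit of the mean squared residual by $O_p((N+T)/NT)$. The criteria in that paper therefore use penalties of larger order, following Bai and Ng (2002).

The exact constants known to us concern $m=1$. They rest on the limit of the largest noise eigenvalue (Yin, Bai and Krishnaiah, 1988; Onatski, 2010). The closest result is Onatski (2015), who derives the loss of principal components with a misspecified number of factors. Penalties at the scale of the noise edge appear in Bunea, She and Wegkamp (2011) and Bai, Choi and Fujikoshi (2018), and minimal penalties are studied by Birgé and Massart (2007). Loubaton (2016) locates the singular values of lag-stacked Gaussian noise. That problem normalizes by the product of the norms of factor and loadings. Least squares normalizes by the norm of their convolution, which can be arbitrarily smaller.

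We make three contributions. First, we replace Ha's order bound by a limit, allowing serially correlated errors. Second, we find the limits of the estimation loss and of Ha's estimated dynamic singular values. Third, we identify the boundary between consistent and inconsistent penalties. Our conditions on the errors and on $N/T$ are stronger than Ha's. On the other hand, the loadings need not be pervasive, and the separation of underfactored models, which is Ha's Assumption 4, is derived from a condition on sample moments.

The upper bound uses the inequalities of Lehner (1999), Bandeira, Boedihardjo and van Handel (2023), and Brailovskaya and van Handel (2024), together with the polynomial bases of Forney (1975). The lower bound uses the scatter equation of Tyler (1987) and Gaussian conditioning as in Bolthausen (2014).

Section 2 presents the model, Section 3 the limits, and Section 4 their consequences for selection. Section 5 concludes. Proofs are in the Appendix.

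**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. $P_A$ projects on the span of $A$, and $M_A=I-P_A$. We abbreviate $(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)\,d\omega$ to $\int h$.

## 2 Model, Assumptions, and Representations

### 2.1 Model

We observe
$$
x_t=\sum_{k=0}^{m_0-1}\lambda_kf_{t-k}+\varepsilon_t\in\mathbb R^N,\qquad t=1,\dots,T,
$$
where $f_t\in\mathbb R^{q_0}$. In matrix form $X=C_0+E$ with $C_0=G\Gamma'$. Here $G$ has rows $(f_t',\dots,f_{t-m_0+1}')$ and $\Gamma=(\lambda_0,\dots,\lambda_{m_0-1})$.

A structure is a fixed pair of positive integers, or $(0,0)$ when there are no factors. Let $\mathcal C_{q,m}$ be the set of all $T\times N$ common components with structure $(q,m)$, with factors and loadings unrestricted. Define
$$
V(q,m)=\frac1{NT}\inf_{C\in\mathcal C_{q,m}}\|X-C\|_F^2,\qquad
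\delta_{q+1,m}(X)=\inf_{C\in\mathcal C_{q,m}}\|X-C\|.
$$
The second quantity is Ha's dynamic singular value. Throughout,
$$
r=qm,\qquad r_0=q_0m_0,\qquad p=q-q_0,\qquad s=r-r_0 .
$$
The structure $(q,m)$ is *admissible* if $p\ge0$ and $s\ge0$.

### 2.2 Assumptions

**Assumption 1.** $N/T\to c\in(0,\infty)$.

**Assumption 2.** The process $(f_t)$ does not depend on $(N,T)$. For each $k$, the sample second-moment matrix of $(f_t',\dots,f_{t-k}')'$ converges in probability to a positive-definite matrix. Also, $\Gamma'\Gamma/\rho_N\to_p\Sigma_\gamma>0$ for some deterministic $\rho_N\to\infty$.

**Assumption 3.** $\varepsilon_{it}=\sum_{k\ge0}\psi_k\zeta_{i,t-k}$ with $\sum_k|\psi_k|<\infty$. The $\zeta_{it}$ are independent of $(f,\Gamma)$ and are i.i.d. from a fixed law with mean zero, unit variance and finite fourth moment. The spectrum $a=|\psi|^2$, where $\psi(\omega)=\sum_k\psi_ke^{-ik\omega}$, is positive.

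The factor condition holds for any stationary ergodic process with finite variance whose spectral density is positive definite on a set of positive measure. Pervasive loadings correspond to $\rho_N=N$. We write $\sigma^2=\int a$ and $\bar a=\max_\omega a(\omega)$.

### 2.3 Limits of Dynamic Representations

Let $\mathcal C(n_1,\dots,n_q)$ be the set of common components generated by $q$ scalar series, the $j$th entering with lags $0,\dots,n_j-1$. Thus $\mathcal C_{q,m}=\mathcal C(m,\dots,m)$.

**Proposition 1 (Transfer of lags).** *Let $q\ge1$ and $n_1,\dots,n_q\ge0$.*

*(i) If $\sum_jn_j\le qm$, then $\mathcal C(n_1,\dots,n_q)$ lies in the closure of $\mathcal C_{q,m}$.*

*(ii) Let $\sum_jn_j+k\le qm$, and let $\beta_1,\dots,\beta_k$ be distinct nonzero numbers forming a set closed under conjugation. Then the closure also contains $C+S$ whenever $C\in\mathcal C(n_1,\dots,n_q)$ and $S$ is a real matrix whose columns are combinations of the sequences $(\beta_j^t)_t$.*

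These degenerations are familiar from the theory of matrix pencils (Pokrzywa, 1986). They matter here because $V(q,m)$ depends only on the closure of $\mathcal C_{q,m}$.

## 3 The Least-Squares Fit

For $n\ge0$ define
$$
\ell(n)=\inf_{0<d<1/\bar a}\left\{\frac{nc}{d}+\int\frac{a}{1-da}\right\}. \tag{1}
$$
This function is concave, $\ell(0)=\sigma^2$, and $\ell(n+1)-\ell(n)\ge c\bar a$. For white errors, $\ell(n)=\sigma^2(1+\sqrt{nc})^2$. Put
$$
\kappa(p,s)=\sum_{j=1}^p\ell(n_j)\quad(p\ge1),\qquad \kappa(0,s)=sc\bar a,
$$
where $n_1,\dots,n_p$ are nonnegative integers that sum to $s$ and differ by at most one.

Call an admissible structure *exceptional* if $p=0$, $s$ is odd, and $\bar a>\max\{a(0),a(\pi)\}$. The true structure is never exceptional. With white, AR(1) or MA(1) errors, no structure is.

**Theorem 1 (Exact overfit).** *Let Assumptions 1–3 hold.*

*(i) If $(q,m)$ is admissible and not exceptional, then*
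$$
\|E\|_F^2-NT\,V(q,m)=\|P_GE\|_F^2+T\{q_0\sigma^2+\kappa(p,s)\}+o_p(T). \tag{2}
$$
*Consequently,*
$$
N\{V(q_0,m_0)-V(q,m)\}\to_p\kappa(p,s).
$$
*For exceptional structures, (2) holds with $\le$ in place of equality.*

*(ii) If $(q,m)$ is not admissible, then $N\{V(q,m)-V(q_0,m_0)\}/\rho_N$ and $\delta_{q+1,m}^2(C_0)/(T\rho_N)$ are positive and bounded away from zero in probability.*

On pure noise, the structure $(q,m)$ therefore absorbs $Tq\ell(m)+o_p(T)$. Since (1) depends on $n$ and $c$ only through $nc$, a factor with $n$ lags absorbs as much as one static factor would in a noise panel of $nN$ series.

Call $\hat C\in\mathcal C_{q,m}$ a *least-squares fit* if $\|X-\hat C\|_F^2\le NT\,V(q,m)+o_p(T)$. This includes global minimizers when they exist. Following Ha, let $\hat\delta_{q+1,m}(X)=\|X-\hat C\|$.

**Theorem 2 (Loss and dynamic singular values).** *Let Assumptions 1–3 hold, and let $(q,m)$ be admissible and not exceptional. For every least-squares fit, $\|\hat C-C_0\|_F^2$ equals the right side of (2). Moreover,*
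$$
\hat\delta^2_{q+1,m}(X)/T\to_p\ell(1),\qquad \delta^2_{q+1,m}(X)/T\to_p\ell(1).
$$

Ha uses $\hat\delta$ in place of $\delta$ for computational reasons. Theorem 2 shows that the two agree to first order on these structures, and that Ha's ratio statistics comparing two such structures tend to one.

## 4 Determining the Number of Dynamic Factors and Filter Length

Fix a finite set of candidate structures that contains the truth. We first consider minimizing $V(q,m)+\mathrm{pen}(q,m)$, where $N\,\mathrm{pen}(q,m)$ converges in probability to a finite constant $\varpi(q,m)$.

**Theorem 3 (Minimal penalties).** *Let Assumptions 1–3 hold.*

*(i) The criterion is consistent if*
$$
\varpi(q,m)-\varpi(q_0,m_0)>\kappa(p,s)
$$
*for every admissible candidate other than the truth. If the reverse strict inequality holds for some admissible, nonexceptional candidate, the probability of selecting the truth tends to zero.*

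*(ii) The penalty $\eta\,q\,\ell(m)/N$ is consistent for every true structure if $\eta>1$. If $\eta<1$, $q_0\ge1$ and $(q_0+1,m_0)$ is a candidate, it selects the truth with probability tending to zero.*

*(iii) With white errors, the penalty $\eta\,(r+q)\,\sigma^2(N+T)/(NT)$ is consistent if $\eta>1$. It is inconsistent if $\eta<1$, $c=m_0$ and $(q_0+1,m_0)$ is a candidate.*

*(iv) Ha's criterion $DC(q,m)=\hat\delta^2_{q+1,m}(X)/(NT)+(r+q)g(N,T)$ is consistent for any deterministic $g$ with $\liminf Ng>0$ and $Ng=o(\rho_N)$.*

By (i), a penalty of this scale that is consistent on pure noise must satisfy $\varpi(q,m)-\varpi(0,0)\ge q\ell(m)$. By (ii), any larger multiple of this bound works for every true structure. For white errors the minimal penalty is therefore
$$
\frac{\sigma^2\left(\sqrt{qT}+\sqrt{qmN}\right)^2}{NT}.
$$
Part (iii) shows that, in this setting, the logarithm in Ha's penalties $g_1$ and $g_2$ can be replaced by any constant above one.

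## 5 Conclusion

Under Assumptions 1–3, and outside the exceptional case, the overfit of a dynamic factor model is determined by the numbers of surplus factors and surplus lags, the ratio $N/T$, and the error spectrum. It does not depend on the factor dynamics. We have not found the exact limit in the exceptional case, or for errors that are dependent or heterogeneous across series. The limits concern the global optimum, and we do not show that alternating least squares reaches it.

## References

Anderson, G. W., A. Guionnet and O. Zeitouni (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Bai, Z., K. P. Choi and Y. Fujikoshi (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Statist.* 46.

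Bandeira, A. S., M. T. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Birgé, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Brailovskaya, T. and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.

Bunea, F., Y. She and M. Wegkamp (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39.

Forney, G. D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13.

Ha, S. (2026). Determining the structure of dynamic factor models. arXiv:2606.26142.

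Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Loubaton, P. (2016). On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices. *J. Theoret. Probab.* 29.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *Rev. Econ. Stat.* 92.

Onatski, A. (2015). Asymptotic analysis of the squared estimation error in misspecified factor models. *J. Econometrics* 186.

Peña, D. and V. J. Yohai (2016). Generalized dynamic principal components. *J. Amer. Statist. Assoc.* 111.

Pokrzywa, A. (1986). On perturbations and the equivalence orbit of a matrix pencil. *Linear Algebra Appl.* 82.

Smucler, E. (2019). Consistency of generalized dynamic principal components in dynamic factor models. *Statist. Probab. Lett.* 154.

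Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

Yin, Y. Q., Z. D. Bai and P. R. Krishnaiah (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78.

## Appendix

### A.1 Proof of Proposition 1

(i) Increasing an $n_j$ enlarges the class, so let $\sum n_j=qm$. If the lengths are not all equal, two of them satisfy $n_1\ge n_2+2$. Let $f$ and $h$ be the corresponding series, extended to $\mathbb Z$, and put $h^\eta_t=f_{t-(n_1-n_2-1)}+\eta h_t$.

For $\eta\ne0$, the span of lags $0,\dots,n_1-2$ of $f$ and lags $0,\dots,n_2-1$ of $h^\eta$ contains lags $0,\dots,n_2-1$ of $h$. As $\eta\to0$, lag $n_2$ of $h^\eta$ tends to lag $n_1-1$ of $f$. Hence $\mathcal C(n_1,n_2,\dots)$ lies in the closure of $\mathcal C(n_1-1,n_2+1,\dots)$. This move lowers $\sum n_j^2$, so finitely many moves reach $(m,\dots,m)$.

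(ii) Let $y_t=\sum_j\beta_j^t$, and let $f$ be the first series. The filter with polynomial $\prod_j(1-\beta_jz)$ annihilates $y$ and maps some real sequence $h$ to $f$. The span of the first $n_1+k$ lags of $y+\eta h$ therefore contains the first $n_1$ lags of $f$. As $\eta\to0$, its first $k$ lags tend to those of $y$, which span the sequences $(\beta_j^t)$ by the Vandermonde determinant. Now apply (i) to $(n_1+k,n_2,\dots,n_q)$. ∎

### A.2 Preliminary Reductions

Every subsequence has a further subsequence along which the limits in Assumption 2 hold almost surely. By independence, we may therefore treat $(f,\Gamma)$ as deterministic. Put $R_0=(\Gamma'\Gamma)^{1/2}$ and $U_0=\Gamma R_0^{-1}$. These matrices are empty if $q_0=0$. Define
$$
Q(\Delta)=2\langle E,\Delta\rangle-\|\Delta\|_F^2,\qquad \Omega=\sup_{C\in\mathcal C_{q,m}}Q(C-C_0).
$$
Then $\Omega$ is the left side of (2). Since $\Delta=C-C_0$ has rank at most $r+r_0$,
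$$
Q(\Delta)\le2\sqrt{r+r_0}\,\|E\|\,\|\Delta\|_F-\|\Delta\|_F^2. \tag{3}
$$
By Latała (2005), a $T\times N$ matrix of i.i.d. centered entries with fourth moment $\mu_4$ has expected norm at most a universal constant times $\mu_4^{1/4}\sqrt{N+T}$. Thus $\|E\|=O_p(\sqrt T)$.

For admissible structures, (3) now confines the supremum and all least-squares fits to
$$
\mathcal D=\{\Delta\in\mathcal C_{q,m}-C_0:\|\Delta\|_F\le c_1\sqrt T\},
$$
with probability close to one when $c_1$ is large. Write $\Omega_0=\|P_GE\|_F^2+Tq_0\sigma^2$. For each fixed $c_1$ we shall prove
$$
\sup_{\mathcal D}Q(\Delta)\le\Omega_0+T\kappa(p,s)+o_p(T), \tag{4}
$$
$$
\sup_{\mathcal D}\{Q(\Delta)+\|E-\Delta\|^2\}\le\Omega_0+T\{\kappa(p,s)+\ell(1)\}+o_p(T), \tag{5}
$$
$$
\Omega\ge\Omega_0+T\underline\kappa-o_p(T). \tag{6}
$$
Here $\underline\kappa=sc\max\{a(0),a(\pi)\}$ if $p=0$ and $s$ is odd, and $\underline\kappa=\kappa(p,s)$ otherwise.

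It suffices to treat bounded $\zeta_{it}$ and finitely many nonzero $\psi_k$. Indeed, truncate the sequence $(\psi_k)$, and truncate and restandardize $\zeta_{it}$. By Latała's bound, this changes $E/\sqrt T$ by a matrix of arbitrarily small expected norm. After division by $T$, the random terms in (4)–(6) are locally Lipschitz in $E/\sqrt T$ for the spectral norm, uniformly in $T$, because all ranks are bounded. The constants are monotone and homogeneous in $a$, and hence continuous under uniform approximation of $a>0$.

After this reduction, the covariance matrix $A$ of a column of $E$ satisfies $\|A\|\le\bar a$. It differs by a matrix of bounded rank from the circulant with symbol $a$. For $n\ge1$, the infimum in (1) is attained at the solution $d_n$ of
$$
\int\left(\frac{d_na}{1-d_na}\right)^2=nc. \tag{7}
$$
The sequence $d_n$ is increasing, and we set $d_0=0$.

### A.3 Upper Bounds

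Let $L$ be the cyclic lag matrix on $\mathbb R^T$. For a real polynomial matrix $K(z)=\sum_jK_jz^j$, write $K*Y=\sum_jL^jYK_j'$. Let $\mathcal F$ be the span of the first $r$ coordinate vectors and the columns of $G,LG,\dots,L^rG$. Its dimension is bounded. The *length* of a polynomial vector is its degree plus one, and the zero vector has length zero.

The first lemma is deterministic. It describes the lag relations satisfied by any fit close to the truth.

**Lemma 1.** *Suppose that, along a subsequence, $C\in\mathcal C_{q,m}$ has a loading matrix of rank $r$ and $\|C-C_0\|_F^2=o(T\rho_N)$. Then $(q,m)$ is admissible. Along a further subsequence there are $Y\in\mathbb R^{T\times r}$, a matrix $U=(U_0,U_2)$ with $r$ orthonormal columns, and a fixed polynomial matrix $K(z)$ with the following properties.*

*(a) $\|Y\|_F=\|M_GC\|_F$, and both $\|M_GC-YU'\|_F$ and $\|M_{\mathcal F}(K*Y)\|_F$ are $o(1)\|Y\|_F$.*

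*(b) The kernel of $K$ over $\mathbb R(z)$ has a polynomial basis $b_1,\dots,b_q$. If $n_j$ is the length of the last $s$ coordinates of $b_j$, then $\sum n_j\le s$ and at least $q_0$ of the $n_j$ are zero.*

*Proof. Step 1: coordinates.* The $r_0$ nonzero singular values of $C_0$ have order $\sqrt{T\rho_N}$, so $r\ge r_0$. Let $\tilde\Gamma$ be the loading matrix of $C$. Since $C_0M_{\tilde\Gamma}=(C_0-C)M_{\tilde\Gamma}$, we have $\|M_{\tilde\Gamma}U_0\|\to0$. The span of $\tilde\Gamma$ thus has an orthonormal basis $(U_1,U_2)$ with $\|U_1-U_0\|\to0$ and $U_2'U_0=0$. Put $\tilde Y=C(U_1,U_2)$ and $Y=M_G\tilde Y$. The first two claims in (a) follow, and
$$
\|\tilde Y-(GR_0,0)\|_F^2=o(T\rho_N). \tag{8}
$$

*Step 2: the annihilator.* The rows of $\tilde Y$ are the output of an $r\times q$ filter $B_T(z)$ of degree at most $m-1$. It has rank $q$, because its coefficients together form a nonsingular $r\times r$ matrix. Let $w_T(z)$ be the exterior product of its columns, scaled so that its coefficients have norm one. Its degree is at most $r-q$. Pass to a subsequence with $w_T\to w\ne0$, and define
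$$
K_T(z)x=w_T(z)\wedge x,\qquad K(z)x=w(z)\wedge x.
$$
Since $K_TB_T=0$, the matrix $K_T*\tilde Y$ vanishes outside its first $r$ rows. Hence $M_{\mathcal F}(K_T*Y)=0$, which completes (a). The Plücker relations pass to the limit. So $\mathcal V=\ker K$ has dimension $q$ over $\mathbb R(z)$, and $w$ is proportional to the vector of maximal minors of any basis of $\mathcal V$.

*Step 3: the true filter lies in $\mathcal V$.* Let $J(z)=(I_{q_0},zI_{q_0},\dots,z^{m_0-1}I_{q_0})'$. By (8), the filter $K_T(z)\binom{R_0J(z)/\sqrt{\rho_N}}{0}$ applied to $f$ has mean square tending to zero. Its degree is bounded, so Assumption 2 forces its coefficients to tend to zero. The $q_0$ independent columns of $\binom{\Sigma_\gamma^{1/2}J(z)}{0}$ therefore lie in $\mathcal V$. In particular, $q\ge q_0$.

*Step 4: counting lengths.* We use two standard facts (Forney, 1975). A basis of the module $\mathcal V\cap\mathbb R[z]^r$ has coprime maximal minors. Also, unimodular column operations bring any polynomial matrix of full column rank to a reduced form, in which the column degrees sum to the largest degree of a maximal minor.

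By the first fact, $w$ is a polynomial multiple of the vector of minors of a module basis. These minors thus have degree at most $r-q$. Unimodular operations bring the basis to the form
$$
\begin{pmatrix}B_{11}&B_{12}\\0&B_{22}\end{pmatrix},
$$
where $B_{22}$ has $s$ rows, and $B_{11}$ and $B_{22}$ are reduced and have full column rank. A maximal minor of $B_{11}$ times one of $B_{22}$ is a maximal minor of the basis. The column lengths of $B_{11}$ and $B_{22}$ therefore sum to at most $r$.

By Step 3, the columns of $\Sigma_\gamma^{1/2}J(z)$ are polynomial combinations of those of $B_{11}$. So $B_{11}$ has at least $q_0$ columns, and its coefficient vectors span $\mathbb R^{r_0}$. Its column lengths then sum to at least $r_0$, which leaves at most $s$ for $B_{22}$. ∎

We next need a concentration inequality. Let $\mathbb X$ be a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $\beta$. Let $\varsigma^2=\|\mathbb E\mathbb X^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathbb X$. For any deterministic $W>0$ and $t\ge0$, with probability at least $1-2ne^{-t}$,
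$$
\mathbb X\le W^{-1}+\mathbb E[\mathbb XW\mathbb X]+c_2\left\{\sqrt{v\varsigma}\,(\log n)^{3/4}+v\sqrt t+\beta^{1/3}(\varsigma t)^{2/3}+\beta t\right\}I, \tag{9}
$$
where $c_2$ is universal. This is the sharp concentration theorem of Brailovskaya and van Handel (2024, Section 2.3), applied to $\mathbb X-W^{-1}-\mathbb E[\mathbb XW\mathbb X]$. The free model of that matrix is nonpositive by Lehner's formula (Bandeira et al., 2023, Lemma 2.4).

**Lemma 2.** *Fix $k\ge0$. Almost surely, the following holds along every subsequence. Let $Y\in\mathbb R^{T\times(r_0+k)}$ satisfy $\|Y\|_F=O(\sqrt T)$ and $\|M_{\mathcal F}(K*Y)\|_F=o(\sqrt T)$ for some fixed $K(z)$. Suppose $\ker K$ is spanned by polynomial vectors $b_j$ whose last $k$ coordinates have length at most $n_j$, where $\sum n_j\le k$. Then, for all $U=(U_0,U_2)$ with orthonormal columns,*
$$
\limsup\frac{Q(YU')}T\le\sum_j\ell(n_j)+\Big(k-\sum_jn_j\Big)c\bar a .
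$$

*Proof. Step 1: a bound for each weight matrix.* Let $D$ be $k\times k$ with $0<D<I/\bar a$, let $\tilde D=\operatorname{diag}(0_{r_0},D)$, and let $\mu>0$. Define an operator $H$ on $\mathbb R^{T\times(r_0+k)}$ by
$$
\langle Y,HY\rangle=\|Y\|_F^2-\operatorname{tr}(\tilde DY'AY)+\mu\|M_{\mathcal F}(K*Y)\|_F^2 .
$$
It satisfies $H\ge(1-\bar a\|D\|)I>0$.

Let $\mathbb X$ be the matrix of the quadratic form $(Y,U)\mapsto2T^{-1/2}\langle E,YU'\rangle$. It is a sum of independent terms, one for each $\zeta_{it}$, with $\varsigma=O(1)$ and $v,\beta=O(T^{-1/2})$. For $t=4\log T$, the error in (9) is $o(1)$ and the failure probabilities are summable. Taking $W=I$ shows that $\|E\|=O(\sqrt T)$ almost surely.

Now take $W=H^{-1}\oplus W_2$. The operator $W_2$ multiplies the first $r_0$ columns of $U$ on the left by $T^{1/2}P_{U_0}+T^{-1/2}M_{U_0}$, and the last $k$ columns on the right by $(T/N)D$. The matrices $E'Y$ and $EU$ have covariances $Y'AY\otimes I_N$ and $U'U\otimes A$. For $U=(U_0,U_2)$ with orthonormal columns, it follows that
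$$
\begin{aligned}
T^{-1}\mathbb E\langle E'Y,W_2E'Y\rangle&=\operatorname{tr}(\tilde DY'AY)+O(T^{-1/2})\|Y\|_F^2,\\
\mathbb E\langle EU,H^{-1}EU\rangle&=\operatorname{tr}[H^{-1}(I\otimes A)],\\
\langle U,W_2^{-1}U\rangle&=c\operatorname{tr}D^{-1}+o(1).
\end{aligned}
$$
Evaluating (9) at $(Y/\sqrt T,U)$ gives, simultaneously for all $Y$ and all such $U$,
$$
\frac{Q(YU')}T\le c\operatorname{tr}D^{-1}+\frac{\operatorname{tr}[H^{-1}(I\otimes A)]}T+\frac{\mu\|M_{\mathcal F}(K*Y)\|_F^2}T+o(1)\Big(1+\frac{\|Y\|_F^2}T\Big).
$$
By Borel–Cantelli, this holds eventually for every rational $(K,D,\mu)$, almost surely.

Up to a perturbation of bounded rank, $H$ is block circulant with symbol $I-a\tilde D+\mu K^*K$, where $K=K(e^{-i\omega})$. Both operators have bounded inverses. The trace term therefore tends to $\int a\operatorname{tr}(I-a\tilde D+\mu K^*K)^{-1}$. Approximate the given $K$ and any $D$ by rational ones, and then let $\mu\to\infty$. Dominated convergence yields
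$$
\limsup\frac{Q(YU')}T\le c\operatorname{tr}D^{-1}+\int\sum_j\frac{a}{1-a\theta_j}, \tag{10}
$$
where $\theta_1(\omega)\le\theta_2(\omega)\le\cdots$ are the eigenvalues of $\tilde D$ compressed to $\ker K(e^{-i\omega})$.

*Step 2: choice of $D$.* Since $\ell(n)\ge nc\bar a$, discarding a redundant $b_j$ only lowers the claimed bound. So let the $b_j$ be independent, with $n_1\le n_2\le\cdots$. They form a basis of $\ker K(e^{-i\omega})$ for all but finitely many $\omega$.

Choose nested subspaces $\mathcal W_j\subset\mathbb R^k$ of dimension $n_1+\dots+n_j$ that contain the coefficient vectors of the last $k$ coordinates of $b_1,\dots,b_j$. Let $D$ equal $d_{n_j}$ on $\mathcal W_j\cap\mathcal W_{j-1}^\perp$. On the remaining directions let it equal $d_*$, where $\max_jd_{n_j}<d_*<1/\bar a$.

On the span of $b_1,\dots,b_j$ we have $x^*\tilde Dx\le d_{n_j}\|x\|^2$. The Courant–Fischer theorem gives $\theta_j\le d_{n_j}$. Hence (10) is at most $\sum\ell(n_j)+(k-\sum n_j)c/d_*$. Let $d_*\uparrow1/\bar a$. ∎

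*Proof of (4).* Fix a realization for which Lemma 2 holds. Take near-maximizers $\Delta=C-C_0$ along a subsequence attaining the upper limit of $(\sup_{\mathcal D}Q-\Omega_0)/T$. By an arbitrarily small perturbation, the loadings of $C$ have rank $r$. Lemma 1 gives
$$
Q(\Delta)=Q(P_G\Delta)+Q(M_GC)\le\|P_GE\|_F^2+Q(YU')+o(T).
$$
Apply Lemma 2 with $k=s$. At least $q_0$ of the $n_j$ vanish, and $\ell$ is concave with increments at least $c\bar a$. Therefore
$$
\sum_{j=1}^q\ell(n_j)+\Big(s-\sum_jn_j\Big)c\bar a\le q_0\sigma^2+\kappa(p,s). \tag{11}
$$
This proves (4). ∎

*Proof of (5).* Take near-maximizers for (5) in the same way, and apply Lemma 1. Let $xy'$, with $\|y\|=1$, be the leading term in the singular value decomposition of $E-\Delta$. Then $\|x\|=O(\sqrt T)$ and
$$
Q(\Delta)+\|E-\Delta\|^2=Q(\Delta+xy').
$$
Add one orthonormal column to $U$ to obtain $U^+$ with $y=U^+u_T$, and pass to a subsequence with $u_T\to u$. Put $Y^+=(Y,0)+M_Gxu_T'$. Then $M_G(\Delta+xy')$ is within $o(\sqrt T)$ of $Y^+U^{+\prime}$.

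With $w$ as in the proof of Lemma 1, let $w^+=w\wedge u$ if this is nonzero, and $w^+=w$ otherwise. The map $K^+=w^+\wedge(\cdot)$ satisfies $\|M_{\mathcal F}(K^+*Y^+)\|_F=o(\sqrt T)$. Its kernel is spanned by the vectors $(b_j',0)'$ and the constant vector $u$. Lemma 2 with $k=s+1$ and lengths $n_1,\dots,n_q,1$ adds $\ell(1)$ to (11). ∎

### A.4 Lower Bound

**Lemma 3.** *Let $n\ge1$ and $\eta>0$. Let $\Lambda_1$ be an auxiliary $N\times n$ matrix of i.i.d. $\mathcal N(0,1/N)$ entries, independent of the data. There is $C=\sqrt T\,Y\Lambda'\in\mathcal C_{1,n}$ with $Q(C)\ge T\{\ell(n)-\eta\}$ with probability tending to one. Both $Y$ and $\Lambda$ are images of $\Lambda_1$ under linear maps of norm $O_p(1)$ that depend only on $(\zeta_{it})$.*

*Proof. Step 1: the filter.* Let $d=d_n$ and $v(\omega)=(1,e^{-i\omega},\dots,e^{-i(n-1)\omega})'$. By (7), the function $\nu=(nc)^{-1}\{da/(1-da)\}^2$ satisfies $\int\nu=1$. Consider the scale-invariant function
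$$
\int\nu\log(v^*\Sigma v)-n^{-1}\log\det\Sigma
$$
of a real matrix $\Sigma>0$. On $\operatorname{tr}\Sigma=1$ the integral is bounded below. This is because $\nu$ is bounded and the Mahler measure of a polynomial with bounded degree and unit coefficient norm is bounded away from zero. A minimizer therefore exists. With $u=\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$, its first-order condition is Tyler's equation $\int\nu\,uu^*=I/n$. The imaginary part vanishes because $\nu$ is even. Put
$$
y=\frac{\sqrt a}{1-da}\,u,\qquad \varphi=\frac d{\sqrt c}\,\bar\psi\,y,\qquad \Theta=\int\frac{\varphi\varphi^*}{\|\varphi\|}.
$$
Then $\int\varphi\varphi^*=I$, and $\Theta$ is real and symmetric.

*Step 2: an iteration.* Write $[h]$ for the circulant with symbol $h$. For $\xi\in\mathbb R^T$, let $\varphi[\xi]=([\varphi_1]\xi,\dots,[\varphi_n]\xi)$. Let $Z$ be the $T\times N$ matrix with entries $\zeta_{it}/\sqrt T$. Starting from $\Phi_0=0$, define
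$$
\begin{aligned}
\Xi_j&=Z\Lambda_j-\sqrt c\,\Phi_{j-1},&\qquad \xi_j&=\textstyle\sum_k[\varphi_k/\|\varphi\|]'\,\Xi_{j,k},\\
\Phi_j&=\varphi[\xi_j],&\qquad \sqrt c\,\Lambda_{j+1}&=Z'\Phi_j-\Lambda_j\Theta,
\end{aligned}
$$
where $\Xi_{j,k}$ is column $k$ of $\Xi_j$.

Suppose first that $Z$ is Gaussian. We claim that $\Lambda_1,\Xi_1,\Lambda_2,\dots$ are within $o_p(1)$ in Frobenius norm of independent matrices with i.i.d. centered Gaussian entries, of variance $1/N$ for $\Lambda_j$ and $1/T$ for $\Xi_j$. For the iterates to which the claim applies, each $\xi_j$ is within $o_p(1)$ of an $\mathcal N(0,I/T)$ vector, and
$$
\Lambda_i'\Lambda_j\to_p1_{\{i=j\}}I,\qquad \Phi_i'\Phi_j\to_p1_{\{i=j\}}I,\qquad \Xi_i'\Phi_j\to_p1_{\{i=j\}}\Theta. \tag{12}
$$
We prove the claim by induction. Let $\mathcal U$ and $\mathcal G$ be the spans of the vectors to which $Z$ and $Z'$ have already been applied. Conditionally on those products,
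$$
Z=P_{\mathcal G}Z+M_{\mathcal G}ZP_{\mathcal U}+M_{\mathcal G}\tilde ZM_{\mathcal U},
$$
where $\tilde Z$ is an independent copy of $Z$.

In forming $Z\Lambda_j$, the recursion and (12) give $P_{\mathcal U}\Lambda_j=o_p(1)$ and
$$
P_{\mathcal G}Z\Lambda_j=\sum_{i<j}\Phi_i(Z'\Phi_i)'\Lambda_j+o_p(1)=\sqrt c\,\Phi_{j-1}+o_p(1).
$$
Since $\mathcal G$ has bounded dimension, $\Xi_j=\tilde Z\Lambda_j+o_p(1)$, which is a fresh Gaussian matrix up to $o_p(1)$. In forming $Z'\Phi_j$, we likewise have $P_{\mathcal G}\Phi_j=o_p(1)$ and
$$
P_{\mathcal U}Z'\Phi_j=\sum_{i\le j}\Lambda_i(Z\Lambda_i)'\Phi_j+o_p(1)=\Lambda_j\Theta+o_p(1).
$$
So $\Lambda_{j+1}$ is also fresh, and the claim follows.

*Step 3: the fit.* Fix an integer $J$, and put
$$
\xi=J^{-1/2}\sum_{j\le J}\xi_j,\qquad \Lambda=J^{-1/2}\sum_{j\le J}\Lambda_j,\qquad Y=y[\xi].
$$
As $y$ is a scalar symbol times $\Sigma^{1/2}v$, the columns of $Y$ are combinations of $n$ consecutive lags of one periodic series. Hence $C\in\mathcal C_{1,n}$. By (12),
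$$
\Phi_i'Z\Lambda_j\to_p1_{\{j=i\}}\Theta+1_{\{j=i+1\}}\sqrt c\,I.
$$
Using $[\psi]'Y=(\sqrt c/d)\varphi[\xi]$ and (7), we obtain
$$
\operatorname{tr}(Y'[\psi]Z\Lambda)\to_p\frac{\sqrt c}d\Big\{\operatorname{tr}\Theta+n\sqrt c\,\frac{J-1}J\Big\}=\ell(n)-\frac{nc}{dJ},
$$
$$
\frac{\|C\|_F^2}T\to_p\int\frac a{(1-da)^2}=\ell(n).
$$

*Step 4: general innovations.* The entries of $Y'[\psi]Z\Lambda$, $Y'Y$ and $\Lambda'\Lambda$ are finite linear combinations of terms $x'W\tilde x$. Here $x$ and $\tilde x$ are columns of $\Lambda_1$, and $W$ is a product of factors $Z'[h]Z$. Each term equals $1_{\{x=\tilde x\}}N^{-1}\operatorname{tr}W+o_p(1)$.

A Wigner matrix with all moments is almost surely asymptotically free from bounded deterministic matrices that have a limiting joint distribution (Anderson, Guionnet and Zeitouni, 2010, Theorem 5.4.5). Viewing $Z$ as a corner of such a matrix shows that the limits of these traces do not depend on the law of $\zeta_{it}$. The two limits that end Step 3 therefore hold in general.

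Finally, $E$ equals $\sqrt T[\psi]Z$ outside a bounded number of rows. Those rows of $Y$ are $o_p(1)$, because $Y$ is a bounded linear image of $\Lambda_1$. Thus $Q(C)/T\to_p\ell(n)-2nc/(dJ)$. Take $J$ large. ∎

*Proof of (6). Step 1: perturbing the true model.* If $p\ge1$, let $n_1,\dots,n_p$ be the integers defining $\kappa(p,s)$. In all cases let $q_1=q_0+\max(p-s,0)$, which is $q_0$ plus the number of zero $n_j$. Since $q\le r$, we have $q_0\le q_1\le r_0$.

The columns of $G$ form $q_0$ chains of consecutive lags. Cut them into $q_1$ nonempty chains. Let $\mathcal L$ be the linear space of matrices $\tilde GR_0$, where $\tilde G$ has this pattern and each chain is generated by an arbitrary series. Define
$$
\dot G=P_{\mathcal L}(EU_0)R_0^{-1},\qquad \dot\Gamma=M_{U_0}E'G(G'G)^{-1}.
$$
Then $C_1=(G+\dot G)(\Gamma+\dot\Gamma)'$ uses $q_1$ series of total length $r_0$, and
$$
C_1-C_0=\Delta_1+\Delta_2+\dot G\dot\Gamma',\qquad \Delta_1=P_{\mathcal L}(EU_0)U_0',\qquad \Delta_2=P_GEM_{U_0}.
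$$
The last term has bounded rank and norm $O_p(\sqrt{T/\rho_N})=o_p(\sqrt T)$. Also $\langle\Delta_1,\Delta_2\rangle=0$ and $Q(\Delta_2)=\|P_GE\|_F^2+O_p(1)$.

The quadratic form $Q(\Delta_1)=\|P_{\mathcal L}(EU_0)\|_F^2$ has variance $O(T)$ and mean $\operatorname{tr}[P_{\mathcal L}(I\otimes A)]$. Periodic series generate a subspace of $\mathcal L$ of bounded codimension, with dimension $q_1$ at each Fourier frequency. The mean is therefore $q_1T\sigma^2+O(1)$.

*Step 2: the case $p\ge1$.* Apply Lemma 3 to each positive $n_j$, using independent auxiliary matrices, and let $\Delta_3$ be the sum of the fits. By the last assertion of that lemma, $Y$ and $\Lambda$ are asymptotically orthogonal to any bounded vector independent of their own $\Lambda_1$. Hence the fits have mutual inner products $o_p(T)$, and
$$
\|\Delta_3U_0\|_F+\|P_G\Delta_3\|_F=o_p(\sqrt T). \tag{13}
$$
So $Q$ is additive over all these pieces up to $o_p(T)$. The matrix $C_1+\Delta_3$ uses $q$ series of total length $r$. By Proposition 1(i), it lies in the closure of $\mathcal C_{q,m}$. Letting $\eta\to0$ gives (6).

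*Step 3: the case $p=0$.* Choose $s$ distinct frequencies $\omega_j$ forming a set symmetric modulo $2\pi$, with $c\sum a(\omega_j)$ arbitrarily close to $\underline\kappa$. For $0<\alpha<1$, let $\mathcal S$ be the space of real vectors in the span of the sequences $(\alpha e^{i\omega_j})^t$. Put $\Delta_3=P_{\mathcal S}E$. By Proposition 1(ii), $C_1+\Delta_3$ lies in the closure of $\mathcal C_{q,m}$.

These sequences are square summable and each fixed row of $G/\sqrt T$ tends to zero. Thus $\|P_GP_{\mathcal S}\|\to0$, and (13) holds. Also $Q(\Delta_3)=N\operatorname{tr}(P_{\mathcal S}A)+o_p(T)$. As $T\to\infty$ and then $\alpha\uparrow1$, the normalized sequences become orthonormal. Their spectra are Poisson kernels concentrating at the $\omega_j$. Hence $\operatorname{tr}(P_{\mathcal S}A)\to\sum a(\omega_j)$, which gives (6). ∎

### A.5 Proof of Theorems 1 and 2

*Theorem 1.* Part (i) follows from (4) and (6).

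For part (ii), loadings of full rank are dense. So Lemma 1 gives
$$
\liminf\ \inf_{C\in\mathcal C_{q,m}}\frac{\|C-C_0\|_F^2}{T\rho_N}>0 .
$$
The claim for $\delta$ follows because $C-C_0$ has bounded rank. The claim for $V$ follows from (3), from $\|E\|=o_p(\sqrt{T\rho_N})$, and from $NT\,V(q_0,m_0)\le\|E\|_F^2$. ∎

*Theorem 2.* Let $\hat\Delta=\hat C-C_0$, so that $Q(\hat\Delta)=\Omega+o_p(T)$. For fixed $\tau>0$, Theorem 1 applied to the errors $\tau E$ gives
$$
2\tau\langle E,\hat\Delta\rangle-\|\hat\Delta\|_F^2\le\tau^2\Omega+o_p(T).
$$
Subtracting, $2(\tau-1)\langle E,\hat\Delta\rangle\le(\tau^2-1)\Omega+o_p(T)$. Since $\Omega=O_p(T)$, letting $\tau\to1$ from both sides yields $\langle E,\hat\Delta\rangle=\Omega+o_p(T)$. Hence $\|\hat\Delta\|_F^2=\Omega+o_p(T)$.

Next, (2) and (5) give $\hat\delta_{q+1,m}^2(X)\le T\ell(1)+o_p(T)$. For every structure, the Eckart–Young theorem gives
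$$
\hat\delta_{q+1,m}(X)\ge\delta_{q+1,m}(X)\ge\sigma_{r+r_0+1}(E), \tag{14}
$$
where $\sigma_j(E)$ is the $j$th singular value. Theorem 1 with $C_0=0$ and $m=1$ shows that $\sigma_j^2(E)/T\to_p\ell(1)$ for each fixed $j$. Both limits follow. ∎

### A.6 Proof of Theorem 3

(i) Theorem 1(ii) excludes inadmissible candidates, since $\rho_N\to\infty$. Theorem 1(i) gives the comparisons with admissible candidates.

(ii) We have $q\ell(m)-q_0\ell(m_0)\ge\kappa(p,s)$. For $p\ge1$ this follows from concavity, because $q_0$ copies of $m_0$ together with $n_1,\dots,n_p$ have mean $m$. For $p=0$ it follows from the bound on the increments of $\ell$. Equality holds at $(q_0+1,m_0)$. Since $\kappa(p,s)>0$ away from the truth, part (i) applies.

(iii) Here $\varpi(q,m)-\varpi(q_0,m_0)=\eta\sigma^2(1+c)(p+s)$. The Cauchy–Schwarz inequality gives $(1+\sqrt{nc})^2\le(1+n)(1+c)$, with equality at $n=c$. Thus $\kappa(p,s)\le\sigma^2(1+c)(p+s)$, with equality at $(q_0+1,m_0)$ when $c=m_0$. Apply part (i).

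(iv) Multiply the criterion by $N$. For inadmissible candidates, use $\hat\delta_{q+1,m}(X)\ge\delta_{q+1,m}(C_0)-\|E\|$. By Theorem 1(ii), the first term has order at least $\rho_N$ and dominates all penalties. For admissible candidates, the first term is at least $\ell(1)-o_p(1)$ by (14). At the truth it tends to $\ell(1)$ by Theorem 2. Every other admissible candidate has a penalty larger by at least $Ng$, which is bounded away from zero. ∎
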